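# When a Plane Is Insufficient for Local Training Response

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Training Trajectories and Local Prediction
2. Historical Energy vs. Forecast Error at Any Rank
3. Gradient and Higher-Curvature Geometry
4. Results for Momentum and AdamW
5. Concluding Remarks

## 1. Training Trajectories and Local Prediction

### From low-rank extrapolation to accuracy orders

Post-training trajectories of language models have been extrapolated from a single historical direction [2]. Wu and Zhou [1] measured the cost of such compression for gradient descent with step size $\eta$. Over a fixed window of $H$ steps, the best line through the starting point has mean relative error

$$\frac{\lfloor H^2/4\rfloor}{2H}\,\beta_0\eta+O(\eta^2),$$

where $\beta_0$ measures transverse curvature. They also showed that a suitable plane has error $O(\eta^2)$.

**Problem statement.** What is the exact optimum with $k$ directions? Can past updates attain it, and how does it depend on the optimizer?

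### Related work: three lines of research

**Compression of short histories.** The closest work is [1], which treats lines and planes. Local singular values of smooth curves were computed by Solis and by Álvarez-Vizoso et al. (see [3]). Guido, Kressner and Ricci [4] use polynomial extrapolation to bound from above the prediction error of a compressed history. We use that idea too.

**Optimizers with memory.** Heavy-ball momentum becomes a one-step method on an attracting manifold [5]. Cattaneo and Shigida [6] expand it to all orders using rooted trees, and [7] gives the second-order expansion of Adam. We ask how many independent directions such expansions contain.

**Independence of expansion terms.** Assigning a variable to each vertex of a tree is Butcher's device from Runge–Kutta theory [8]. We adapt it to losses. Our argument for nested sums follows the difference-field method of Karr and Schneider [9, 10], with a pole count in the style of Abramov.

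### The gap and the contributions

The response theorems of [1] stop at second order, fix the dimension and the windows, and cover only gradient descent. We remove these three restrictions.

**Best-space limit.** We find the exact leading error at every rank, uniformly in the dimension and both window lengths. The last $k+1$ updates suffice to attain the rank-$k$ constant.

**Capture and historical recovery.** We give capture conditions at every order and the exact forecast constant of the historical SVD at every rank.

**The price of memory.** For optimizers started with zero buffers, the worst-case rank needed for relative error $O(\eta^p)$ is as follows.

| Optimizer | Second order | Order $p$ |
|---|---|---|
| Gradient descent | 2 | exactly $p$ |
| Heavy ball | 2 | exactly $1,2,4,8$ for $p\le4$, then $p(p+1)/2-1$ |
| AdamW with $\epsilon>0$, $\beta_1\ne\beta_2$ | 3 | $2^{\Theta(p)}$ |

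## 2. Historical Energy vs. Forecast Error at Any Rank

Let $L$ be a fixed loss on $\mathbb R^d$, and put $F=-\nabla L$ and $g_t=\nabla L(\theta_t)$. The history is $U=[u_1,\dots,u_P]$, where $u_t=\theta_t-\theta_{t-1}$. The anchor is $\theta_P$, and the future displacements are $\Delta_h=\theta_{P+h}-\theta_P$ for $1\le h\le H$.

Write $\operatorname{avg}_{h\le H}$ for the mean over $h=1,\dots,H$. For a subspace $V$ with orthogonal projector $\Pi$, put $\Pi^\perp=I-\Pi$ and

$$E(V)=\operatorname{avg}_{h\le H}\frac{\|\Pi^\perp\Delta_h\|}{\|\Delta_h\|},\qquad M(V)=\frac{\|\Pi^\perp U\|_F^2}{\|U\|_F^2},\qquad E_k^*=\min_{\dim V\le k}E(V).$$

Thus $E_1^*$ is the best-line error of [1]. The space $\mathrm{HistSVD}_k$ is spanned by the top $k$ left singular vectors of $U$, or by all its columns if $U$ has smaller rank. By the Eckart–Young theorem, it minimizes $M$ among spaces of dimension at most $k$.

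## 3. Gradient and Higher-Curvature Geometry

### The windows may grow as the step shrinks

In this section $\theta_{t+1}=\theta_t+\eta F(\theta_t)$. Fix $k\ge1$, and define vector fields $f_0=F$ and $f_{j+1}=(Df_j)F$. Without an argument, $f_j$ means $f_j(\theta_0)$. We assume the following.

- **Regularity.** On a ball around $\theta_0$, the maps $F,DF,\dots,D^kF$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in operator norm.
- **Geometry.** The vectors $f_0,\dots,f_k$ are independent, and their matrix has least singular value at least $\gamma>0$.
- **Windows.** We have $H\ge k+1$ and $\tau:=\eta(P+H)\le\tau_0$.

The threshold $\tau_0$ and all implied constants in this section depend only on $k,\Lambda,\gamma$ and the radius of the ball.

Let $r$ be the component of $f_k$ orthogonal to $V_0=\operatorname{span}(f_0,\dots,f_{k-1})$, and put $\kappa_k=\|r\|/\|f_0\|$. For $k=1$, the hypotheses on the loss are those of [1], and $\kappa_1=\beta_0$.

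We will use the following localization fact:

$$\dim V\le k\ \text{ and }\ \Pi^\perp f_j=O(\tau)\ \ (j<k)\quad\Longrightarrow\quad \dim V=k\ \text{ and }\ \Pi^\perp f_k=r+O(\tau).\tag{1}$$

Indeed, every unit vector of $V_0$ then lies within $O(\tau)$ of $V$. So the two spaces have equal dimension, and their projectors differ by $O(\tau)$.

### Forward motion and its successive turns

**Lemma 1.** If $N\ge m+1$ and $w(t)=\sum_{j=0}^m a_j\binom{t-1}{j}$ has vector coefficients, then

$$\operatorname{avg}_{t\le N}\|w(t)\|\asymp\max_j N^j\|a_j\|,$$

with constants depending only on $m$. We call the $a_j$ the Newton coefficients of $w$.

*Proof.* The upper bound is immediate. For scalar coefficients, $a\mapsto\operatorname{avg}_{t\le N}|\sum_j a_jN^{-j}\binom{t-1}{j}|$ is a norm for each $N\ge m+1$. These norms converge uniformly on the unit sphere to the norm $\int_0^1|\sum_j a_jx^j/j!|\,dx$. They therefore have a common positive lower bound there. For vectors, pair $w$ with a unit vector along the coefficient attaining the maximum. ∎

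**Lemma 2.** There are vectors $d_j=f_j+O(\tau)$ and $b_j=f_j+O(\tau)$, for $0\le j\le k$, such that for $1\le h\le H$ and $1\le t\le P+H$,

$$y_h:=\frac{\Delta_h}{\eta h}=Y(h)+O((\eta h)^{k+1}),\qquad Y(h):=\sum_{j=0}^k\frac{\eta^j}{j+1}\binom{h-1}{j}d_j,\tag{2}$$

$$\bar u_t:=\frac{u_t}{\eta}=\sum_{j=0}^k\eta^j\binom{t-1}{j}b_j+O((\eta t)^{k+1}).\tag{3}$$

In particular, $\|y_h\|=\|f_0\|(1+O(\tau))$.

*Proof.* Let $\delta$ be the forward difference. Set $f_0^\eta=F$ and

$$f_{j+1}^\eta(\theta)=\int_0^1 Df_j^\eta(\theta+s\eta F(\theta))\,F(\theta)\,ds.$$

Then $\delta^{j+1}\theta_t=\eta^{j+1}f_j^\eta(\theta_t)$ and $f_j^0=f_j$. By induction and the chain rule, on a smaller ball the map $(\theta,\eta)\mapsto f_j^\eta(\theta)$ has bounded Lipschitz derivatives through order $k-j$.

Each step has length at most $\eta\Lambda$. Hence $d_j:=f_j^\eta(\theta_P)$ and $b_j:=f_j^\eta(\theta_0)$ both equal $f_j+O(\tau)$, and

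$$\delta^{k+1}\theta_s-\delta^{k+1}\theta_t=O(\eta^{k+2}|s-t|).$$

For any sequence $z$, Newton's formula reads

$$z_n=\sum_{j=0}^m\binom nj\delta^jz_0+\sum_{s=0}^{n-m}\binom{n-1-s}{m-1}(\delta^mz_s-\delta^mz_0).\tag{4}$$

The weights in the last sum total $\binom nm$. Take $z_n=\theta_{P+n}$ and $m=k+1$ to get (2). Take $z_n=u_{n+1}$ and $m=k$ to get (3). ∎

### The sharp optimum over all anchored spaces of rank k

**Theorem 1 (exact coefficient at every rank).** Define

$$c_{H,k}=\frac1{(k+1)!}\ \min_{\pi\text{ monic of degree }k}\ \operatorname{avg}_{h\le H}|\pi(h)|.$$

Then

$$E_k^*=c_{H,k}\,\kappa_k\,\eta^k\,(1+O(\tau)).$$

If $P\ge k+1$, the same formula holds for the error of a space spanned by $k$ linear combinations of the last $k+1$ updates. Their weights depend only on $H$ and $k$.

For $k=1$, a median gives $c_{H,1}=\lfloor H^2/4\rfloor/(2H)$, which recovers Theorem 2 of [1]. For $k=2$ and $H=24$, symmetry reduces the problem to a median of the numbers $(h-12.5)^2$. The minimal sum is $864$, so $c_{24,2}=6$.

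The classical Korkin–Zolotarev theorem states that $\min\int_0^1|\pi|=4^{-k}$ over monic $\pi$ of degree $k$. Together with the convergence of norms in Lemma 1, it gives $c_{H,k}\sim H^k/(4^k(k+1)!)$ as $H\to\infty$.

*Proof.* Let $\pi_*$ be a minimizer. By Lemma 1, $c_{H,k}\asymp H^k$, and the $j$th Newton coefficient of $\pi_*$ is $O(H^{k-j})$.

*Upper bound.* The polynomial

$$w(h)=Y(h)-\frac{\eta^k}{(k+1)!}\pi_*(h)d_k$$

has degree below $k$. Its $j$th Newton coefficient is $\eta^j(f_j+O(\tau))/(j+1)$. Let $V$ be the span of these $k$ coefficients. Then (1) applies and $\Pi^\perp w=0$, so

$$\Pi^\perp y_h=\frac{\eta^k}{(k+1)!}\pi_*(h)\,r+O(\tau(\eta H)^k).$$

Take norms, divide by $\|y_h\|$, and average.

*Lower bound.* An optimal $V$ has $E(V)=O((\eta H)^k)$ by the upper bound. Lemma 1 applied to $\Pi^\perp Y$ gives $\Pi^\perp d_j=O((\eta H)^{k-j})$, so (1) applies again. The scalar polynomial $\langle r/\|r\|,\Pi^\perp Y(h)\rangle$ therefore has leading coefficient $\eta^k(\|r\|+O(\tau))/(k+1)!$. By the definition of $c_{H,k}$,

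$$\operatorname{avg}_{h\le H}\|\Pi^\perp y_h\|\ge c_{H,k}\eta^k\|r\|-O(\tau(\eta H)^k).$$

Since $\|y_h\|=\|f_0\|(1+O(\tau))$, this matches the upper bound.

*Construction from history.* Let $\tilde\theta$ be the polynomial of degree at most $k+1$ interpolating $\theta_{P-k-1},\dots,\theta_P$. Put

$$\tilde Y(h)=\frac{\tilde\theta(P+h)-\theta_P}{\eta h}.$$

This is a polynomial of degree at most $k$. Formula (4), based at $P-k-1$, gives $y_h=\tilde Y(h)+O((\eta h)^{k+1})$. By Lemma 1 applied to $\tilde Y-Y$, the polynomial $\tilde Y$ has the form (2) with coefficients $\tilde d_j=f_j+O(\tau)$. The upper-bound construction thus works with $\tilde Y$ in place of $Y$. After multiplication by $\eta$, its spanning vectors are fixed combinations of $u_{P-k},\dots,u_P$. ∎

### Graded capture conditions characterize each order

**Theorem 2 (necessary and sufficient capture).** For a subspace $V$ of any dimension,

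$$E(V)+(\eta H)^{k+1}\asymp\max_{0\le j\le k}(\eta H)^j\|\Pi^\perp d_j\|+(\eta H)^{k+1}.$$

In particular, $E(V)=O((\eta H)^{k+1})$ if and only if $\Pi^\perp d_j=O((\eta H)^{k+1-j})$ for all $j\le k$. Moreover, the projected descent

$$\hat z_{h+1}=\hat z_h+\eta\Pi F(\theta_P+\hat z_h),\qquad \hat z_0=0,$$

has mean relative error $\hat E=E(V)(1+O(\eta H))$.

Since $d_0=-g_P$ and $d_1=\nabla^2L(\theta_P)g_P+O(\eta)$, the case $k=1$ gives the two capture conditions of [1]. Our projected recursion uses the true gradient, whereas theirs uses its linearization.

*Proof.* The first claim is Lemma 1 for $\Pi^\perp Y$, combined with (2). For the last, $e_h=\|\Delta_h-\hat z_h\|$ satisfies

$$\|\Pi^\perp\Delta_h\|\le e_h\le\|\Pi^\perp\Delta_h\|+\eta\Lambda\sum_{j<h}e_j.$$

Since $\|\Delta_j\|\le2\|\Delta_h\|$ for $j<h$, we obtain $E\le\hat E\le E+2\Lambda\eta H\hat E$. ∎

### The historical SVD has the optimal order and its own constant

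For $P\ge k$, let $\pi_P$ be the monic polynomial of degree $k$ that is orthogonal on $\{1,\dots,P\}$ to all lower degrees. This is the discrete Chebyshev polynomial. Its zeros lie in $[1,P]$.

**Theorem 3 (forecast error and omitted energy).** For $P\ge k$ and $V=\mathrm{HistSVD}_k$,

$$E(V)=\frac{\kappa_k\eta^k}{k!}\Big(\operatorname{avg}_{h\le H}\operatorname{avg}_{s\le h}\pi_P(P+s)\Big)(1+O(\tau)),$$

$$M(V)=\Big(\frac{\kappa_k\eta^k}{k!}\Big)^2\Big(\operatorname{avg}_{t\le P}\pi_P(t)^2\Big)(1+O(\tau)).$$

The energy formula is a discrete counterpart of the results in [3], and its case $k=1$ is in [1]. For the windows $P=8$ and $H=24$ used in [1], the coefficients of $\kappa_k\eta^k$ in the forecast error are:

| Rank | Historical SVD | Optimal space, also built from history |
|---|---|---|
| 1 | $10.25$ | $3$ |
| 2 | $2317/36\approx64.4$ | $6$ |

*Proof.* Put $\zeta=\eta P$. By (3), the span of $b_0,\dots,b_{k-1}$ leaves a root-mean-square residual $O(\zeta^k)$ on $\bar u_1,\dots,\bar u_P$. So does $V$, by optimality. Lemma 1 with $m=k-1$ gives $\Pi^\perp b_j=O(\zeta^{k-j})$ for $j<k$, and (1) applies. By (3),

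$$\Pi^\perp\bar u_t=\frac{\eta^k}{k!}\pi_P(t)\Pi^\perp b_k+w(t)+O((\eta t)^{k+1})\tag{5}$$

for some polynomial $w$ of degree below $k$. We show that $w$ is negligible.

The vectors $\Pi b_j$, $j<k$, form a uniformly well-conditioned basis of $V$. Its dual basis $v_j\in V$ satisfies

$$\langle v_j,\bar u_t\rangle=\eta^j\binom{t-1}{j}+O(\zeta^k)\qquad(t\le P).$$

Since $V$ is invariant under $UU^\top$, we have $\sum_{t\le P}\langle v_j,\bar u_t\rangle\Pi^\perp\bar u_t=0$. Dividing by $P\zeta^j$ gives

$$\operatorname{avg}_{t\le P}P^{-j}\binom{t-1}{j}\Pi^\perp\bar u_t=O(\zeta^{k+1})\qquad(j<k).$$

By (5) and the orthogonality of $\pi_P$, the same estimates hold with $w(t)$ in place of $\Pi^\perp\bar u_t$. Expand one factor of $\operatorname{avg}\|w\|^2$ in the Newton basis and use Lemma 1. This gives $\operatorname{avg}\|w\|^2\le C\zeta^{k+1}\operatorname{avg}\|w\|$, so $\operatorname{avg}_{t\le P}\|w\|=O(\zeta^{k+1})$. Lemma 1 now bounds the coefficients of $w$, and (5) becomes

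$$\Pi^\perp\bar u_t=\frac{\eta^k}{k!}\pi_P(t)\,r+O\big(\tau\eta^k\max(t,P)^k\big).\tag{6}$$

As $P\to\infty$, $P^{-k}\pi_P(Px)$ tends to the monic Legendre polynomial on $[0,1]$, whose zeros are interior. So for every $P\ge k$ the zeros of $\pi_P$ are at most $(1-c)(P+1)$, with $c=c(k)>0$. Hence $\pi_P(t)\ge(ct)^k$ for integers $t>P$. Averaging (6) over $P<t\le P+h$ yields the formula for $E$.

For $P>k$, Lemma 1 gives $\operatorname{avg}_{t\le P}\pi_P(t)^2\asymp P^{2k}$, and (6) yields the formula for $M$. For $P=k$, both sides of that formula vanish. ∎

## 4. Results for Momentum and AdamW

### Memory changes the rank law

Heavy ball is the recursion

$$u_{t+1}=\mu u_t+\eta F(\theta_t),\qquad u_0=0,$$

with $0<\mu<1$. Gradient descent is the case $\mu=0$. AdamW with zero initial buffers and the usual bias correction is

$$u_{t+1}=-\eta\left[\frac{(A_{\beta_1}g)(t)}{\sqrt{(A_{\beta_2}g^2)(t)}+\epsilon}+\lambda\theta_t\right],\qquad (A_bf)(t)=\frac{1-b}{1-b^{t+1}}\sum_{s=0}^tb^{t-s}f(s).$$

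Here operations are coordinatewise, $\beta_1,\beta_2\in(0,1)$, and $\epsilon,\lambda\ge0$.

Call $(L,\theta_0)$ *admissible* if $L$ is $C^\infty$ near $\theta_0$ and $u_1\ne0$. For AdamW we also require every coordinate of $g_0$ to be nonzero. Then each iterate is smooth in $\eta$ near zero, and $\|\Delta_h\|\asymp\eta$. In this section, constants may depend on everything except $\eta$ and $V$.

Fix the hyperparameters. Let $N_p$ be the least $k$ such that $E_k^*=O(\eta^p)$ for every admissible problem, in every dimension, and for all fixed $P\ge0$ and $H\ge1$.

**Theorem 4 (linear, quadratic and exponential rank).** Let $p\ge1$.

1. For gradient descent, $N_p=p$.
2. For heavy ball, $(N_1,N_2,N_3,N_4)=(1,2,4,8)$, and $N_p=p(p+1)/2-1$ for $p\ge5$.
3. For AdamW with $\epsilon>0$ and $\beta_1\ne\beta_2$, we have $N_2=3$.
4. For AdamW with $\epsilon>0$ or $\beta_1\ne\beta_2$, we have $\mathrm{Fib}_{p+1}\le N_p\le16^p$. Here $\mathrm{Fib}$ is the Fibonacci sequence, with $\mathrm{Fib}_1=\mathrm{Fib}_2=1$.
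5. For each optimizer, $\mathrm{HistSVD}_{N_p}$ has error $O(\eta^p)$ whenever $P\ge P_0$, where $P_0$ is independent of the problem and of $H$. One may take $P_0=p$ for gradient descent and $P_0=p(p+1)/2$ for heavy ball.

Each lower bound holds on a polynomial loss, at every fixed anchor $P$, for all sufficiently large $H$.

The rest of this section proves the theorem.

### Counting directions reduces to counting time profiles

**Lemma 3.** Let $\mathcal P$ be a finite-dimensional space of scalar sequences vanishing at $t=0$. Suppose that, for every admissible problem, $\mathcal P$ contains each coordinate of the Taylor coefficients of $\theta_t-\theta_0$ at $\eta,\dots,\eta^p$. Then $N_p\le\dim\mathcal P$. If elements of $\mathcal P$ are determined by their values at $1,\dots,P$, then $\mathrm{HistSVD}_{N_p}$ has error $O(\eta^p)$. This condition holds for all large $P$.

*Proof.* For a basis $(\phi_i)$ of $\mathcal P$, write

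$$\theta_t-\theta_0=\sum_i\phi_i(t)v_i(\eta)+O(\eta^{p+1}).$$

The span of the $v_i(\eta)$ proves the first claim.

Under the additional condition, evaluation at $P+h$ is a fixed combination of the evaluations at $1,\dots,P$. Thus $\Delta_h=Ua_h+O(\eta^{p+1})$ for fixed vectors $a_h$, and

$$E(V)=O\big(\sqrt{M(V)}+\eta^p\big)\quad\text{for every }V.$$

The definition of $N_p$, used with anchor $0$ and horizon $P$, supplies a space of dimension at most $N_p$ with $M=O(\eta^{2p})$. The SVD space has no larger $M$.

Finally, the subspaces of $\mathcal P$ vanishing on $1,\dots,P$ decrease with $P$ and have zero intersection. They are therefore eventually zero. ∎

Next define an operator $B$ on sequences and a sequence $x$.

- For gradient descent and heavy ball, $z=Bf$ solves $\mathcal Dz=f$ with $z(-1)=z(0)=0$, where
$$\mathcal Dz(t)=\frac{z(t+1)-(1+\mu)z(t)+\mu z(t-1)}{1-\mu}.$$
Put $x=B1$.
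- For AdamW, put $B=\Sigma((1+\epsilon)A_{\beta_1}-A_{\beta_2})$, where $\Sigma f(t)=\sum_{0\le s<t}f(s)$. Put $x(t)=t$.

The *profile* of a one-vertex tree is $x$. A larger rooted tree, whose root carries subtrees with profiles $\phi_1,\dots,\phi_m$, has profile $B(\phi_1\cdots\phi_m)$.

**Lemma 4.** Take $N$ rooted trees with at most $p$ vertices each. Suppose that no nontrivial linear combination of their profiles is eventually constant. Then there is an admissible polynomial loss for which, at every $P$ and all large $H$, we have $E_{N-1}^*\ge c\eta^{p-1}$ for small $\eta$, with $c>0$. Hence $N_p\ge N$.

*Proof.* Give each vertex $v$ of the disjoint union a variable $\xi_v$, and set

$$L=-\sum_v\xi_v\prod_{w\text{ child of }v}\xi_w.$$

For gradient descent and heavy ball, the $\xi_v$ are the parameters. For AdamW, replace each non-leaf variable by a difference of two parameters, $\xi_v=\theta_v^+-\theta_v^-$, and add $-\theta_v^+-\theta_v^-$ to $L$. Start at $\theta_0=0$. These problems are admissible.

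Put

$$\psi_v=\prod_{w\text{ child of }v}\xi_w+\xi_{\mathrm{parent}(v)}\prod_{w\text{ sibling of }v}\xi_w,$$

omitting the second term at roots. Let $|v|$ and $\phi_v$ be the size and profile of the subtree at $v$. We claim that

$$\xi_v(t)=a_v\eta^{|v|}\phi_v(t)+O(\eta^{|v|+1})\quad\text{for constants }a_v>0.\tag{7}$$

If (7) holds through time $t$, then through that time

$$\psi_v=\eta^{|v|-1}\prod_{w\text{ child of }v}a_w\phi_w+O(\eta^{|v|}),$$

because the parent term has order at least $|v|+1$. For gradient descent and heavy ball, $\xi_v=\eta B\psi_v/(1-\mu)$. This gives (7) at time $t+1$, with $a_v=(1-\mu)^{-1}\prod a_w$.

For AdamW, a leaf has gradient $-1+O(\eta)$, which gives (7) with $a_v=1/(1+\epsilon)$. At a non-leaf, the two gradients are $-(1\pm\psi_v)$. Before weight decay, their steps divided by $\eta$ are

$$\frac1{1+\epsilon}\pm\frac{(1+\epsilon)A_{\beta_1}\psi_v-A_{\beta_2}\psi_v}{(1+\epsilon)^2}+O(\eta^{2|v|-2}).$$

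Weight decay changes $\xi_v$ by $O(\eta^{|v|+1})$. Since $|v|\ge2$, subtracting and summing gives (7) at time $t+1$, with $a_v=2(1+\epsilon)^{-2}\prod a_w$.

For large $H$, the matrix $\Phi=(\phi_v(P+h)-\phi_v(P))$, indexed by roots and horizons, has rank $N$. Put $W=[\Delta_1,\dots,\Delta_H]$. By (7), there are matrices $R_\eta$ with $\|R_\eta\|=O(\eta^{-p})$ and $R_\eta W\to\Phi$. Hence $\sigma_N(W)\ge c\eta^p$. Every $V$ of dimension below $N$ has $\|\Pi^\perp W\|\ge\sigma_N(W)$, and $\|\Delta_h\|=O(\eta)$. ∎

### Heavy ball needs quadratically many directions

*Proof of parts 1 and 2, and of part 5 for these optimizers.* Let $\mathcal A_n$ be the span of all products of profiles with at most $n$ vertices in total, including the empty product. The profiles of size at most $p$ span $B\mathcal A_{p-1}$, and $B$ is injective. Taylor expansion of

$$\theta-\theta_0=\frac{\eta}{1-\mu}BF(\theta)$$

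shows inductively that Lemma 3 applies with $\mathcal P=B\mathcal A_{p-1}$.

We will see that profiles are polynomials in $t$, or in $t$ and $\mu^t$. They vanish at zero, so an eventually constant combination of them is zero. Lemmas 3 and 4 then give

$$N_p=\dim\mathcal A_{p-1}.$$

For gradient descent, $B=\Sigma$ and $\mathcal A_n$ consists of the polynomials of degree at most $n$. This gives $N_p=p$ and allows $P_0=p$.

*Coordinates for heavy ball.* Put

$$m=\frac\mu{1-\mu},\qquad \nu=2m+1,\qquad e=\frac{\nu^2-1}{4\nu},\qquad X=t-m,\qquad Z=m\mu^t.$$

Let $\mathcal Q_n$ be the polynomials in $X,Z$ of total degree at most $n$. Its dimension as a space of sequences is $\binom{n+2}2$.

The characteristic roots of $\mathcal D$ are $1$ and $\mu$. On $\mathbb R[X]Z^j$, it therefore lowers the degree by exactly one for $j=0,1$, and is a degree-preserving bijection for $j\ge2$. Its kernel is spanned by $1$ and $Z$. Hence $B\mathcal Q_n\subset\mathcal Q_{n+1}$. Applying $\mathcal D$ verifies $x=X+Z$ and the following identities modulo $\mathcal Q_1$:

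$$\begin{aligned}
BX&\equiv X^2/2,& BZ&\equiv-XZ,\\
B(X^2)&\equiv X^3/3-\nu X^2/2,& B(XZ)&\equiv-(X^2Z+\nu XZ)/2,\\
B(Z^2)&\equiv eZ^2,& B(XZ^2)&\equiv eXZ^2+e\,\frac{3\nu^2+1}{4\nu}Z^2.
\end{aligned}\tag{8}$$

The functional $\ell(f)=f(-1)-f(0)$ annihilates $\mathcal A_n\subset\mathcal Q_n$. It satisfies

$$\ell(X^aZ^b)=(-1)^a\big[(m+1)^{a+b}-m^{a+b}\big].$$

In degrees one, two and three, the bracket equals $1$, $\nu$ and $(3\nu^2+1)/4$.

*Small degrees.* We have $\mathcal A_0=\mathbb R$ and $\mathcal A_1=\operatorname{span}(1,x)=\mathcal Q_1\cap\ker\ell$. Put $y=X^2-2XZ+3\nu X$. Then $y-2Bx\in\mathcal A_1$, so $\mathcal A_2$ has basis $1,x,x^2,y$. The space $\mathcal A_3$ adds $x^3,xy,B(x^2),By$. Their cubic parts are

$$(X+Z)^3,\qquad X^3-X^2Z-2XZ^2,\qquad X^3/3-X^2Z,\qquad X^3/3+X^2Z.$$

These are independent, so the first four dimensions are $1,2,4,8$.

*Larger degrees.* For $n\ge3$, the degree-$n$ parts of elements of $\mathcal A_n$ exhaust the homogeneous forms of degree $n$. For the induction step, multiplication by $x$ gives all multiples of $X+Z$. Applying $B$ to an element with leading part $X^{n-1}$ gives $X^n/n$.

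Consequently $\mathcal A_n+\mathcal Q_2=\mathcal Q_n$ for $n\ge2$. The codimension of $\mathcal A_n$ in $\mathcal Q_n$ is thus that of $\mathcal A_n\cap\mathcal Q_2$ in $\mathcal Q_2$. It is one or two, and is nonincreasing in $n$. We show that it is one at $n=4$.

Suppose not. Then some nonzero functional $\omega$ on $\mathcal Q_4$ annihilates $\mathcal A_4+\mathcal Q_1$. It is nonzero on $\mathcal Q_2$, and $\omega(x^2)=\omega(y)=0$. We may therefore normalize

$$\omega(X^2)=2,\qquad\omega(XZ)=1,\qquad\omega(Z^2)=-4.$$

On $\mathcal Q_3$, the functionals $\ell$ and $\omega$ span the annihilator of $\mathcal A_3$. This annihilator contains $\omega B$. Evaluation at $Z$ shows that

$$\omega B=-\ell+\chi\omega\quad\text{on }\mathcal Q_3\tag{9}$$

for some scalar $\chi$. Evaluating (9) at $Z^2$, $X^2$ and $XZ$, using (8), gives in turn

$$\chi=-\frac1{4\nu},\qquad\omega(X^3)=6\chi,\qquad\omega(X^2Z)=-3\nu-2\chi.$$

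Now $\omega(xy)=0$ forces $\omega(XZ^2)=6\nu-\nu^{-1}$. But (9) at $XZ^2$ gives

$$\frac\nu4\,\omega(XZ^2)=(3\nu^2+1)\Big(\frac14+\frac e\nu\Big),\qquad\text{so}\qquad\omega(XZ^2)=6\nu-\nu^{-1}-\nu^{-3}.$$

This is a contradiction. Hence $\dim\mathcal A_n=\binom{n+2}2-1$ for $n\ge4$.

*History length.* If $Bf$ vanishes at $1,\dots,P$, then $f$ vanishes at $0,\dots,P-1$. By repeated use of Rolle's theorem, a nonzero $f\in\mathcal Q_{p-1}$ has fewer than $\dim\mathcal Q_{p-1}$ real zeros. Thus $P_0=p(p+1)/2$ suffices. ∎

### Under AdamW, the best plane can remain first order

*Proof of part 3.* Put $q=u_1/\eta$ and $z=\nabla^2L(\theta_0)q$. Define, coordinatewise,

$$r_1=-\frac z{|g_0|+\epsilon},\qquad r_2=\frac{|g_0|\,z}{(|g_0|+\epsilon)^2}.$$

Since $g_t=g_0+\eta tz+O(\eta^2)$, expansion of the update gives

$$u_{t+1}=\eta(1-\eta\lambda t)q+\eta^2\big(a_1(t)r_1+a_2(t)r_2\big)+O(\eta^3),$$

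$$a_i(t)=t-\frac{\beta_i}{1-\beta_i}+\frac{(t+1)\beta_i^{t+1}}{1-\beta_i^{t+1}}.$$

So $\operatorname{span}(q,r_1,r_2)$ has error $O(\eta^2)$, and $N_2\le3$.

The sequences $1,a_1,a_2$ are independent on every tail, because the decaying terms have different rates. Suppose $q,r_1,r_2$ are independent. Their dual functionals, scaled by $\eta^{-1},\eta^{-2},\eta^{-2}$, send $u_{t+1}$ to $(1,a_1(t),a_2(t))+O(\eta)$. The last paragraph of the proof of Lemma 4 then gives $E_2^*\ge c\eta$ for large $H$.

For an example, take $\theta_0=0\in\mathbb R^3$ and $L=\frac12\|\theta\|^2+\langle(1,2,3),\theta\rangle$. After division by $q_j$, the $j$th coordinates of $q,r_1,r_2$ are $1,-s_j,s_j-\epsilon s_j^2$, where $s_j=1/(j+\epsilon)$. The Vandermonde determinant shows independence when $\epsilon>0$. ∎

### AdamW needs exponentially many directions

The bias correction turns profiles into nested sums. We first prove an independence criterion for such sums.

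Let $\mathcal E$ be the real algebra of entire functions generated by $t,\beta_1^{\pm t},\beta_2^{\pm t}$, and let $K$ be its fraction field. A nonzero element of $\mathcal E$ has finitely many zeros on any set $t_0+\mathbb Z\subset\mathbb C$, because one term dominates at each end. So an element of $K$ has finitely many poles on such a set, and is determined by its values at large integers.

Let $\mathcal O\subset K$ consist of the functions with no pole at a positive integer. Write $\partial\Gamma(t)=\Gamma(t)-\Gamma(t-1)$, and put $\mathcal X=\mathcal O\cap\partial K$. Then $\mathcal E\subset\mathcal X$. If $\partial\Gamma\in\mathcal O$, downward recursion shows that $\Gamma$ has no pole at a nonnegative integer.

For *letters* $l_1,\dots,l_n\in\mathcal O$, define the nested sum of depth $n$ by

$$J(l_1,\dots,l_n)(t)=\sum_{t\ge s_1>\dots>s_n\ge1}l_1(s_1)\cdots l_n(s_n).$$

The sum of depth zero is $1$.

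**Lemma 5.** Suppose a real linear combination of nested sums of depth at most $n$ vanishes for all large $t$. Then its depth-$n$ part, read as a tensor in the letters, is zero in $(\mathcal O/\mathcal X)^{\otimes n}$.

*Proof.* Choose letters $(l_i)$ representing a basis of $\mathcal O/\mathcal X$, and write $J_w$ for the sum of a word $w$ in them. A letter $\partial\Gamma\in\mathcal X$ in position $j$ telescopes to $\Gamma(s_{j-1}-1)-\Gamma(s_{j+1})$, where $s_0=t+1$ and $s_{n+1}=0$. This leaves a $K$-combination of sums of smaller depth.

By induction on depth, our combination therefore equals $\sum c_wJ_w$ with $c_w\in K$, and its coefficients of length $n$ are the coordinates of the tensor. It suffices to prove that the $J_w$ are independent over $K$ for large $t$.

Suppose not. Take a relation with least maximal word length $m$, and then with the fewest words of that length. Necessarily $m\ge1$. Normalize one coefficient of length $m$ to be $1$. We have

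$$J_{iv}(t)=J_{iv}(t-1)+l_i(t)J_v(t-1).$$

Subtracting the relation at $t-1$ from the relation at $t$ gives

$$\sum_v\Big(\partial c_v+\sum_i c_{iv}l_i\Big)(t)\,J_v(t-1)=0.$$

This relation has fewer words of length $m$, so all its coefficients vanish. The words of length $m$ show that their $c_v$ are constant. A suitable word of length $m-1$ then shows that a nontrivial real combination of the $l_i$ lies in $\mathcal X$. This is a contradiction. ∎

*Proof of the lower bound in part 4.* For a word $w=(a_1,\dots,a_n)$ of positive integers, put

$$\phi_w=B\big(t^{a_1}B(t^{a_2}\cdots B(t^{a_n}))\big).$$

This is the profile of a path with $a_i$ leaves attached to its $i$th vertex. The tree has $\sum(a_i+1)$ vertices. There are $\mathrm{Fib}_{j-1}$ compositions of $j\ge2$ into parts of size at least two. Including the one-vertex tree, we obtain $\mathrm{Fib}_{p+1}$ trees of size at most $p$. By Lemma 4, it remains to show that $1$, $t$ and the $\phi_w$ are independent on every tail.

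*The nested-sum formula.* Write $B=\sum_b\alpha_b\Sigma A_b$, where $b$ runs over the distinct values among $\beta_1,\beta_2$. Let $\beta$ be the smallest value, and let $\beta'$ be the other one if it exists. Terms involving $\beta'$ are omitted if it does not. The hypothesis gives $\alpha_\beta\ne0$.

Put $\rho_b(t)=1/(1-b^t)$. Let $Q_{a,b}$ be the monic polynomial of degree $a$ satisfying $Q_{a,b}(s+1)-bQ_{a,b}(s)=(1-b)s^a$. Telescoping gives

$$(1-b)\sum_{j=s'}^{s-1}b^{s-1-j}j^a=Q_{a,b}(s)-b^{s-s'}Q_{a,b}(s').$$

Using this once for each occurrence of $B$, with $s_{n+1}=0$, we get

$$\phi_w(t)=\sum_{b_1,\dots,b_n}\ \sum_{t\ge s_1>\dots>s_n\ge1}\ \prod_{i=1}^n\alpha_{b_i}\rho_{b_i}(s_i)\Big[Q_{a_i,b_i}(s_i)-b_i^{s_i-s_{i+1}}Q_{a_i,b_i}(s_{i+1})\Big].\tag{10}$$

After expansion, this is a combination of nested sums whose $i$th letter lies in $\mathcal E\rho_{b_i}$.

*Isolating one base.* For a nonzero polynomial $Q$, we claim that $Q\rho_\beta\notin\mathcal X+\mathcal E\rho_{\beta'}$. Choose $t_0\in(2\pi\mathrm i/\log\beta)\mathbb Z$ with $Q(t_0)\ne0$ and $(\beta')^{t_0}\ne1$. This is possible because $0<\log\beta'/\log\beta<1$.

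On $t_0+\mathbb Z$, the function $Q\rho_\beta$ has exactly one pole, and elements of $\mathcal E\rho_{\beta'}$ have none. A difference $\partial\Gamma$ has either no poles there or at least two. Indeed, if $\Gamma$ has poles there, then $\partial\Gamma$ has one at the leftmost of them and another one step beyond the rightmost. This proves the claim.

Hence there is a linear map $R:\mathcal O\to\mathbb R[t]$ that annihilates $\mathcal X+\mathcal E\rho_{\beta'}$ and sends $Q\rho_\beta$ to $Q$. For every integer $j$ we have $(\beta^{jt}-1)\rho_\beta\in\mathcal E$, so also $R(Q\beta^{jt}\rho_\beta)=Q$. Thus $R^{\otimes n}$ sends the tensor of (10) to the polynomial

$$\alpha_\beta^n\prod_{i=1}^n\big[Q_{a_i,\beta}(s_i)-Q_{a_i,\beta}(s_{i+1})\big].$$

Since every $a_i\ge1$, its lexicographically leading monomial is $s_1^{a_1}\cdots s_n^{a_n}$. Distinct words of length $n$ therefore give independent polynomials.

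Now consider an eventual linear relation among $1$, $t$ and the $\phi_w$. We have $t=J(1)$ and $R(1)=0$. If any word occurred in the relation, Lemma 5 at the greatest occurring length would contradict the independence just proved. So only $1$ and $t$ can occur, and they are independent. ∎

*Proof of the upper bound in part 4, and of part 5 for AdamW.* Put $A_0=I$, and note that $A_b1=1$. Expand the update in $\eta$. By induction, each coordinate of the coefficient of $\eta^n$ in $\theta_t-\theta_0$ is a linear combination of expressions

$$\Sigma\Big(\prod_iA_{b_i}\Big(\prod_j\phi_{ij}\Big)\Big),\qquad b_i\in\{0,\beta_1,\beta_2\}.$$

Here each inner product is a nonempty product of expressions of the same kind, and $\Sigma$ occurs $n$ times in total.

Encode such an expression by an ordered rooted tree with one vertex per $\Sigma$. Mark each non-root vertex in one of four ways: it opens a new group with one of the three values of $b_i$, or it continues the group of its preceding sibling. There are at most $4^{n-1}$ trees, with at most $4^{n-1}$ markings each. Summing over $n\le p$ gives a space of dimension at most $16^p$, to which Lemma 3 applies. This completes the proof of Theorem 4. ∎

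## 5. Concluding Remarks

**Historical energy.** For gradient descent with $P>k$, Theorem 3 gives a leading ratio $E/\sqrt M$ that does not depend on the loss. Minimizing omitted energy achieves the optimal order but can miss the optimal constant by a large factor.

**Local prediction.** Under gradient descent, each additional direction buys one order of accuracy. The required rank grows quadratically under heavy ball and exponentially under AdamW.

**Scope.** All results assume a fixed loss and exact arithmetic. Theorem 4 is a worst-case statement for fixed windows and zero initial buffers, and its constants are not claimed to be uniform in the anchor. The exact exponential growth rate for AdamW remains open.
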